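\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\En}{\widehat{\mathbb{E}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}

\title{Optimal Sparse Clustering of Non-spherical Gaussian Mixtures\\ from Ranks Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study high-dimensional clustering when each feature is recorded on an unknown scale. The latent data follow a mixture of two Gaussians in $\RR^d$ with unknown weights, an unknown common covariance and an $s$-sparse discriminant direction. Each coordinate is observed through its own unknown increasing function, so the marginal distributions say nothing about the clusters. We give a method that uses only ranks, needs no initialization, and attains the minimax excess error $s\log(dn)/n$. It does so in polynomial time once $n\gtrsim s^4\log(dn)$. The factor $s^4$ drops to $s^3$ for unbalanced clusters, and to $s$ if some latent feature has constant mean separation or if exhaustive search is allowed. The rate and the worst-case exponents agree with minimax and low-degree lower bounds for exactly Gaussian data. Beyond regularity conditions, we assume only that the optimal rule does not rest on a single feature. Without such an assumption no method can succeed.
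\end{abstract}

\section{Introduction}

A sparse classifier can be trained from far fewer observations than there are features, even if each feature has been distorted by an unknown increasing function. Such distortions are common. Expression levels, fluorescence intensities and assay scores have no canonical scale, and whether to take a logarithm or a quantile transform is largely a matter of convention. With labels the distortion is easy to undo, because each feature can be made Gaussian within one class. Without labels the problem is circular: the scales are needed to find the clusters, and the clusters are needed to find the scales.

An example shows how much is lost. Take a mixture of two Gaussians and transform each coordinate monotonically so that it becomes standard normal. The Bayes error is unchanged, but no histogram shows any trace of the clusters. A further transformation can make every noise feature bimodal. Azizyan, Singh and Wasserman \cite{asw} observed that marginal screening can miss \emph{some} relevant features of a non-spherical mixture. Their own method still begins by finding a coordinate whose marginal is visibly a mixture. Here there may be no such coordinate, and those that look like one may be irrelevant.

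This paper asks how the statistical and computational cost of sparse clustering changes when all marginal information is removed. For two clusters with a common covariance, we show that it does not change in order of magnitude, up to logarithms in the computational threshold.

\medskip\noindent{\bf Related work.}
We start from the model of \cite{asw}, in which only the discriminant direction is sparse. By combining the estimator of Hardt and Price \cite{hp} with sparse discriminant analysis \cite{cailiu}, that paper clusters a balanced Gaussian mixture from order $s^6\log d$ samples, with an error bound decaying like $n^{-1/12}$. It leaves unequal weights and optimal rates open. Cai, Ma and Zhang \cite{chime} obtain the minimax rate $s\log d/n$ with a penalized EM algorithm, given a good starting point. For a sparse mean difference, Verzelen and Arias-Castro \cite{vac} give coordinatewise tests that detect a mixture from order $s^4\log d$ samples, or $s^3\log d$ if it is unbalanced. Computational barriers are studied in \cite{fan,ddw}. These results, like the screening methods of \cite{chanhall,jinwang}, depend on the scale in which the features are recorded.

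Unknown monotone transformations of a single Gaussian form the nonparanormal model \cite{llw}. Sparse discriminant analysis has been extended to this setting in \cite{coda,maizou}, where the labels are used to estimate the transformations.

Without labels the model is known as the Gaussian mixture copula model \cite{idr,tewari}. It underlies the irreproducible discovery rate used in genomics, and is usually fitted by local likelihood methods (see \cite{kasa}). The closest work is the recent CESME method of Zhang, Wang, Wang, Zhou and Zou \cite{cesme}, which treats high-dimensional clustering in a latent mixture with unknown transformations. The model is therefore not ours, and we do not attempt a detailed comparison with their analysis. What is new here, to our knowledge, is a global guarantee for this model, with no starting point supplied and with sharp dependence on $s$ and $n$.

Several of our tools have clear antecedents. The convex program is a variant of that in \cite{cailiu}, and identity \eqref{eq:stein} is the one behind non-Gaussian component analysis \cite{ngca}. Comparing Gaussian tails to identify a mixture goes back to Teicher \cite{teicher}. Belkin and Sinha \cite{belkin} used real algebraic geometry to turn identifiability into quantitative bounds.

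\medskip\noindent{\bf Contributions.}
Let $\gamma$ be the skewness of the label, which is zero for balanced clusters. Let $\alpha$ be the Euclidean norm of the $s_0$ largest latent mean separations, where $1\le s_0\le s$ is chosen by the user.
\begin{itemize}
\item We give a rank-based method that runs in time $(5d)^{s_0}\,\mathrm{poly}(n,d)$ and has excess error $O(s\log(dn)/n)$ whenever
\[
n\gtrsim \frac{s\log(dn)}{\gamma^2\alpha^4+\alpha^6}
\]
(Theorem~\ref{thm:main}). One always has $\alpha\gtrsim\sqrt{s_0/s}$. The transformations need not be smooth, and neither the mean difference, the covariance nor its inverse need be sparse.
\item The method selects the relevant features exactly when their coefficients exceed a constant times $\sqrt{s\log(dn)/n}$. The corresponding condition in \cite{asw}, for untransformed data, is $s(\log d/n)^{1/6}$.
\item We break the circularity by treating two kinds of features differently. If a feature has a large mean separation, its scale is determined, with a Lipschitz bound, by its dependence on one other feature, even when that dependence is as weak as $s^{-1/2}$ (Theorem~\ref{thm:pair}). For the remaining features, alternating between scales and clusters is a contraction.
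\end{itemize}

Section~\ref{sec:setup} gives the model and Section~\ref{sec:method} the method. Section~\ref{sec:results} contains the guarantees, their proofs and the lower bounds. Section~\ref{sec:disc} discusses what remains open.

\section{Problem Setup and Assumptions}\label{sec:setup}

For $\gamma\in\RR$ let $Y_\gamma$ be the two-point variable with mean $0$, variance $1$ and third moment $\gamma$. It takes the values $y_\pm=(\gamma\pm\sqrt{\gamma^2+4})/2$, and $w:=\PP(Y_\gamma=y_+)=-y_-/(y_+-y_-)$. Since $Y_\gamma^2=\gamma Y_\gamma+1$, its fourth moment is $\gamma^2+1$.

\begin{itemize}
\item[A1)] \emph{Data generating model:} We observe $n$ independent copies of $X\in\RR^d$, where
\[
X(j)=f_j(W(j)),\qquad W=\Delta Y+\xi .
\]
Here $Y=Y_\gamma$ and $\xi\sim N(0,\Sigma)$ are independent, $\Sigma$ is positive definite, and each $f_j$ is strictly increasing. All of $\gamma,\Delta,\Sigma,f_1,\dots,f_d$ are unknown.
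\end{itemize}
Location and scale can be absorbed into $f_j$, so we normalize $\Var W(j)=1$. For a rule $\psi:\RR^d\to\{1,2\}$, let $\Upsilon(\psi)$ be its probability of mislabelling a fresh observation, minimized over the two ways of naming the clusters. As in \cite{asw}, the loss is $L(\psi)=\Upsilon(\psi)-\min_{\psi'}\Upsilon(\psi')$.

Put $\beta=\Sigma^{-1}\Delta$, $b_*=\beta/\|\beta\|_2$, $m_*=b_*^\top\Delta$ and $\sigma_*^2=b_*^\top\Sigma b_*$. The optimal rule compares $b_*^\top W$ with $t_*=t(m_*,\gamma,\sigma_*^2)$, where
\begin{equation}\label{eq:cut}
t(m,\gamma,\sigma^2)=\frac{m\gamma}{2}-\frac{\sigma^2}{m\sqrt{\gamma^2+4}}\log\frac{w}{1-w}.
\end{equation}
\begin{itemize}
\item[A2)] \emph{Sparsity:} The support $S$ of $\beta$, which is the set of relevant features, has $|S|\le s$.
\item[A3)] \emph{Regularity:} For a constant $\kappa\ge2$, each of $|\gamma|$, $\|\Sigma\|_2$ and $\Delta^\top\Sigma^{-1}\Delta$ is at most $\kappa$. Also $v^\top\Sigma v\ge\|v\|_2^2/\kappa$ whenever $\|v_{J^c}\|_1\le\|v_J\|_1$ for some set $J$ with $|J|\le s$.
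\end{itemize}
Given the bound on $\|\Sigma\|_2$, the last condition is equivalent to the restricted eigenvalue condition of \cite{asw}. The next assumption is specific to unknown scales.
\begin{itemize}
\item[A4)] \emph{No single feature carries the whole rule:} For every $j$, the vector $\beta$ with its $j$th entry deleted has Euclidean norm at least $1/\kappa$.
\end{itemize}
This allows the motivating example of \cite{asw}, in which two features are relevant although the means differ in only one. Proposition~\ref{prop:lower} shows that (A4) cannot simply be dropped.

\medskip\noindent{\bf Notation.}
Constants implied by $\lesssim$ and $\asymp$ depend only on $\kappa$. For a failure probability $\delta\le 1/2$, set
\[
\ell=\log(dn/\delta),\qquad \epsilon=\sqrt{\ell/n},\qquad \tau=\sqrt{s\ell/n}.
\]
We write $\|z\|_{(k)}$ for the Euclidean norm of the $k$ entries of $z$ largest in magnitude. Thus $\|z\|_{(s)}=\sup_{h\in\mathcal U}h^\top z$, where $\mathcal U$ is the set of $s$-sparse vectors of norm at most one. The standard normal density and distribution function are $\phi$ and $\Phi$, with $\bar\Phi=1-\Phi$, and $N$ is a standard normal variable. For a function $T$ on $\RR$ we put $\|T\|^2=\EE T(N)^2$.

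Let $M=\Sigma+\Delta\Delta^\top$ be the covariance of $W$, so that $M\beta=(1+\Delta^\top\beta)\Delta$. Let $R$ be the correlation matrix of $\xi$. The cone in (A3) contains all $2s$-sparse vectors, and $\beta^\top\Delta=\beta^\top\Sigma\beta$. It follows that
\[
\|\beta\|_2\asymp\|\Delta\|_2\asymp\|\Delta\|_{(s)}\asymp m_*\asymp\sigma_*\asymp1,\qquad \|M\|_2+\|R\|_2\lesssim1,
\]
and that $\Delta(j)^2$ and $|R_{jj'}|$, for $j\ne j'$, are at most $1-1/\kappa$. Moreover, by (A4),
\begin{equation}\label{eq:schur}
\Var\big(\beta^\top W\mid Y,W(j)\big)=\beta^\top\Delta-\frac{\Delta(j)^2}{\Sigma_{jj}}=\min_c\,(\beta-ce_j)^\top\Sigma(\beta-ce_j)\ge\kappa^{-3}.
\end{equation}

\section{Proposed Method}\label{sec:method}

Let $\mathcal M=\{(m,\gamma):m^2\le1-1/\kappa,\ |\gamma|\le\kappa\}$. For $\mu=(m,\gamma)\in\mathcal M$ let $G_\mu$ be the distribution function of $mY_\gamma+\sqrt{1-m^2}\,N$, and define
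\[
T_\mu=G_\mu^{-1}\circ\Phi .
\]
Note that $T_{-\mu}=T_\mu$, and that $T_{(0,\gamma)}$ is the identity. Let $F_j$ be the distribution function of $X(j)$, and let $Z(j)=\Phi^{-1}(F_j(X(j)))$ be its normal score. Then
\[
W(j)=T_j(Z(j)),\qquad T_j:=T_{(\Delta(j),\gamma)}.
\]
Ranks estimate $Z$. The maps $T_j$ have to be learned together with the clusters.

The method takes $s,\kappa,\delta$ and an integer $1\le s_0\le s$ as input. It uses constants $\nu,\bar\lambda,c_0,C_1,\dots,C_4$ that depend only on $\kappa$. We split the sample into halves and write $\En$ for the average over the second half.

\begin{enumerate}
\item Let $\wh F_j$ be the empirical distribution function of feature $j$ on the first half. Clip $\wh F_j(X(j))$ to $[u_0,1-u_0]$, where $u_0=C_1\ell/n$, and apply $\Phi^{-1}$. Call the result $\wh Z(j)$.

\item Run Algorithm \textsc{Calibrate} of Section~\ref{sec:cal}. It returns a set $\mathcal H$ of strong features and estimates $\wh\mu_j$ for $j\in\mathcal H$. Set $\wh\mu_j=(0,0)$ for $j\notin\mathcal H$. Let $\mathcal B$ be the union, over all sets of $s_0$ coordinates, of a $\frac12$-net of the unit sphere on those coordinates, with $|\mathcal B|\le(5d)^{s_0}$.

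\item For $k=0,1,\dots,\lceil\log_2n\rceil$, put $\lambda_k=\max(2^{-k}\bar\lambda,\,C_3\tau)$ and do the following.
\begin{itemize}
\item[a)] Set $\wh W(j)=T_{\wh\mu_j}(\wh Z(j))$ and $\wh M=\En\,\wh W\wh W^\top$. For $b\in\mathcal B$ compute
\[
\wh g_b=\En\big[e^{\ii\nu b^\top\wh W}\wh W\big]-\ii\nu\,\En\big[e^{\ii\nu b^\top\wh W}\big]\wh Mb .
\]
Among the real and imaginary parts of these vectors, let $\wh g$ be one with the largest norm $\|\cdot\|_{(s)}$.
\item[b)] Solve the convex program
\begin{equation}\label{eq:prog}
\min_z\|z\|_1\quad\text{subject to}\quad\big\|\wh Mz-\wh g/\|\wh g\|_{(s)}\big\|_{(s)}\le\lambda_k .
\end{equation}
Keep the $s$ largest entries of the solution in magnitude, and normalize to get a unit vector $\wh b$. Replace $\mathcal B$ by $\{\wh b\}$.
\item[c)] Choose $(\wh m,\wh\gamma,\wh\sigma^2)\in[0,\kappa]\times[-\kappa,\kappa]\times[0,\kappa]$ to minimize
\[
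\sup_{|x|\le1}\Big|\En e^{\ii x\wh b^\top\wh W}-e^{-\sigma^2x^2/2}\,\EE e^{\ii xmY_\gamma}\Big| .
\]
\item[d)] Put $\wh\Delta=\wh m\,\wh M\wh b/(\wh b^\top\wh M\wh b)$. For $j\notin\mathcal H$, set $\wh\mu_j=(\wh\Delta(j),\wh\gamma)$, with the first entry clipped to $[-3c_0,3c_0]$.
\end{itemize}

\item The rule $\wh\psi$ assigns a point according to whether $\sum_j\wh b(j)\,T_{\wh\mu_j}(\wh Z(j))$ exceeds $\wh t=t(\wh m,\wh\gamma,\wh\sigma^2)$. The selected features are $\wh S=\{j:|\wh b(j)|>C_4\tau\}$.
\end{enumerate}

Program \eqref{eq:prog} uses $\|\cdot\|_{(s)}$ where \cite{cailiu} uses $\|\cdot\|_\infty$, because the bias caused by wrong scales is controlled in the former norm. The fits in step 3c and in \textsc{Calibrate} involve at most four real parameters. They, and the suprema in them, are computed on grids of mesh $1/n$. The model functions are Lipschitz, so this adds $O(1/n)$ to the errors. The running time is $(5d)^{s_0}\,\mathrm{poly}(n,d)$, and the data enter only through comparisons between values of the same feature.

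\subsection{Algorithm \textsc{Calibrate}}\label{sec:cal}

Let $\Theta$ be the box of all $\theta=(m,m',r,\gamma)$ with $(m,\gamma),(m',\gamma)\in\mathcal M$ and $|r|\le1-1/\kappa$. Let $C_\theta$ be the copula of
\[
\big(mY_\gamma+\sqrt{1-m^2}\,N,\ \ m'Y_\gamma+\sqrt{1-m'^2}\,N'\big),
\]
where $(N,N')$ is a standard normal pair with correlation $r$. The copula $C_{jj'}$ of $(X(j),X(j'))$ has this form, with $\theta=(\Delta(j),\Delta(j'),R_{jj'},\gamma)$. Write $\|\cdot\|_I$ for the supremum norm on $I=[\frac14,\frac34]^2$.

\begin{enumerate}
\item For $j\ne j'$ compute $\wh C_{jj'}(u,v)=\En\,\mathbf 1\{\wh F_j(X(j))\le u,\ \wh F_{j'}(X(j'))\le v\}$.
\item Call $(m,\gamma)$ \emph{admissible} for $j$ if for every $j'\ne j$ there are $m',r$ with $\|\wh C_{jj'}-C_{(m,m',r,\gamma)}\|_I\le C_2\epsilon$.
\item Let $\wh\mu_j=(\wh m_j,\wh\gamma_j)$ be an admissible pair with the smallest $|m|$. Return $\mathcal H=\{j:|\wh m_j|\ge2c_0\}$ and $(\wh\mu_j)_{j\in\mathcal H}$.
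\end{enumerate}
Taking the smallest $|m|$ matters, since every pair $(m,\gamma)$ is admissible for an independent noise feature.

\section{Main Result}\label{sec:results}

Assumptions (A1)--(A4) are in force until Section~\ref{sec:lower}. We first show that the loss is quadratic in the estimation errors. Only $L^2$ control of the scales is needed, which is important because empirical normal scores are inaccurate in the tails.

\begin{proposition}\label{prop:loss}
Fix a unit vector $b$, a number $t$, and for each $j$ a function $\wh W(j)$ of $X(j)$. The rule $\psi$ that compares $b^\top\wh W$ with $t$ satisfies $L(\psi)\lesssim E^2$, where
\[
E=\|b-b_*\|_2+|t-t_*|+\sum_j|b(j)|\,\|\wh W(j)-W(j)\|_{L^2}.
\]
\end{proposition}

\begin{proof}
We may assume $E$ is small. Let $V=b_*^\top W-t_*$. The posterior log-odds is a bounded multiple of $V$, so $L(\psi)\lesssim\EE[|V|;\ \psi\text{ differs from the optimal rule}]$. Write $b=(1+c)b_*+b_\perp$ with $b_\perp^\top\Sigma b_*=0$. Then $|c|+\|b_\perp\|_2\lesssim E$, and
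\[
b^\top\wh W-t=(1+c)V+\sum_{j=0}^d\eta_j,\qquad \eta_0=b_\perp^\top W+(1+c)t_*-t,\qquad \eta_j=b(j)\big(\wh W(j)-W(j)\big).
\]
We have $E':=\sum_j\|\eta_j\|_{L^2}\lesssim E$, and the two rules can differ only if $|V|\le2|\sum_j\eta_j|$. For each single $j$, the conditional density of $V$ given $(Y,\eta_j)$ is $\lesssim1$. For $j=0$ this holds by conditional independence, and for $j\ge1$ by \eqref{eq:schur}.

Let $\Psi(x)=|x|^3$ for $|x|\le1$ and $\Psi(x)=3|x|-2$ otherwise. This function is convex, dominates $\mathbf 1\{|x|\ge1\}$, and satisfies $\int|v|\Psi(x/v)\,dv=6x^2$. Discard the zero terms $\eta_j$ and apply Jensen's inequality with weights $p_j=\|\eta_j\|_{L^2}/E'$:
\[
L(\psi)\lesssim\EE\,|V|\,\Psi\Big(\frac{2\sum_j\eta_j}{V}\Big)\le\sum_jp_j\,\EE\,|V|\,\Psi\Big(\frac{2\eta_j}{p_jV}\Big)\lesssim\sum_jp_j\frac{\EE\eta_j^2}{p_j^2}=E'^2.\qedhere
\]
\end{proof}

The next lemma is the source of the contraction: the scale of a weak feature is insensitive to the parameters. Put
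\[
\Lambda(m)=|\gamma|m^2+|m|^3 .
\]

\begin{lemma}\label{lem:T}
For $\mu=(m,\gamma)\in\mathcal M$ and $z\in\RR$,
\[
\text{\rm(a) }T_\mu'(z)\asymp1,\qquad\text{\rm(b) }|\nabla_\mu T_\mu(z)|\lesssim|m|(1+|z|),\qquad\text{\rm(c) }\|T_\mu-\mathrm{id}\|\lesssim|m|\Lambda(m).
\]
\end{lemma}

\begin{proof}
Let $\sigma^2=1-m^2$, $g=G_\mu'$ and $x=T_\mu(z)$. Since $mY$ is bounded, $|x-\sigma z|\lesssim1$.

(a) The derivative $T_\mu'(z)$ is the ratio of the hazard rates $\phi(z)/\bar\Phi(z)$ and $g(x)/(1-G_\mu(x))$. The second is a weighted average of two Gaussian hazard rates. For $z\ge0$ both are therefore $\asymp1+z$. For $z\le0$ use the left tails.

(b) We have $\nabla_\mu T_\mu(z)=-\nabla_\mu G_\mu(x)/g(x)$, where $G_\mu(x)=\EE A(Y)$ and $A(y)=\Phi((x-my)/\sigma)$. Differentiating gives $\partial_mT_\mu(z)=(\EE[Y\mid x]-mx)/\sigma^2$, where we condition on $mY+\sigma N=x$. The posterior log-odds differs from the prior log-odds by $O(|m|(1+|x|))$, so
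\begin{equation}\label{eq:post}
|\EE[Y\mid x]|\lesssim|m|(1+|x|).
\end{equation}
This bounds $\partial_mT_\mu$. Next, $w$ and $y_\pm$ are smooth in $\gamma$, so $|\partial_\gamma G_\mu(x)|\lesssim\sup_{y_-\le y\le y_+}|A'(y)|$. The function $\log\phi((x-my)/\sigma)$ is affine in $y$ up to a bounded term. The supremum is thus attained at an endpoint up to a constant factor, and is $\lesssim|m|g(x)$.

(c) The left side is the quadratic Wasserstein distance between $G_\mu$ and $\Phi$. By Talagrand's transport inequality \cite{blm}, its square is at most $2\,\mathrm{KL}(G_\mu\|\Phi)\le2\chi^2(G_\mu\|\Phi)$. In terms of the orthonormal Hermite polynomials $h_k$,
\[
\chi^2(G_\mu\|\Phi)=\sum_{k\ge1}m^{2k}\big(\EE h_k(Y)\big)^2 .
\]
The terms $k=1,2$ vanish, $\EE h_3(Y)=\gamma/\sqrt6$, and $|h_k(y)|\lesssim e^{y^2/4}$ uniformly in $k$ by Cram\'er's bound. The sum is therefore $\lesssim\gamma^2m^6+m^8$.
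\end{proof}

Errors in different scales add in squares, which saves a factor $\sqrt s$.

\begin{lemma}\label{lem:add}
If $A_j$ is a centered function of $W(j)$ for each $j$, then $\|\sum_jA_j\|_{L^2}^2\lesssim\sum_j\|A_j\|_{L^2}^2$.
\end{lemma}

\begin{proof}
Given $Y$, expand each $A_j$ in Hermite polynomials of the standardized $\xi(j)$. Different degrees are orthogonal, and the Gram matrix in degree $k\ge1$ is the entrywise power $R^{\circ k}$. Entrywise multiplication by a correlation matrix does not increase the operator norm, so $\|R^{\circ k}\|_2\le\|R\|_2$. Hence $\Var(\sum_jA_j\mid Y)\lesssim\sum_j\Var(A_j\mid Y)$.

Since $Y$ takes two values, $\EE[A_j\mid Y]=Y\,\EE[A_jY]$. By \eqref{eq:post}, $|\EE[A_jY]|\lesssim|\Delta(j)|\,\|A_j\|_{L^2}$. The Cauchy--Schwarz inequality and $\|\Delta\|_2\lesssim1$ finish the proof.
\end{proof}

All the randomness is confined to one event. Its last part is uniform in the scales, so the same data can be reused in every round.

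\begin{lemma}\label{lem:event}
Let $C_1$ be a large absolute constant and let $\tau$ be small enough. With probability at least $1-\delta$ the following hold.
\begin{itemize}
\item[\rm(a)] $\|\wh C_{jj'}-C_{jj'}\|_I\lesssim\epsilon$ for all $j\ne j'$.
\item[\rm(b)] For a fresh observation, $\|\wh Z(j)-Z(j)\|_{L^2}\lesssim\epsilon$ for all $j$.
\item[\rm(c)] For any $\mu_1,\dots,\mu_d\in\mathcal M$, put $\wh W(j)=T_{\mu_j}(\wh Z(j))$ and $\zeta=\max_j\|T_{\mu_j}-T_j\|$. For all $b,h\in\mathcal U$, each of
\[
\En\big[(b^\top\wh W)(h^\top\wh W)\big],\qquad\En\big[e^{\ii b^\top\wh W}h^\top\wh W\big],\qquad\En\big[e^{\ii b^\top\wh W}\big]
\]
differs by $O(\zeta+\tau)$ from the corresponding expectation with $W$ in place of $\wh W$.
\end{itemize}
\end{lemma}

\begin{proof}
The concentration inequalities used here can be found in \cite{blm}. Part (a) follows from the Vapnik--Chervonenkis inequality for half-lines and quadrants, a union bound, and the fact that copulas are Lipschitz.

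(b) Fix $j$ and put $U=F_j(X(j))$. Then $\wh F_j(X(j))=A(U)$, where $A$ is the empirical distribution function of a uniform sample. Write $\bar u=\min(u,1-u)$. We claim that, except with probability $\delta/(10d)$,
\begin{equation}\label{eq:ecdf}
|A(u)-u|\le\bar u/2\ \text{ on }[u_0,1-u_0],\qquad J^2:=\int_{u_0}^{1-u_0}\frac{(A(u)-u)^2}{\bar u^2}\,du\lesssim\epsilon^2 .
\end{equation}
The first bound follows from Chernoff's inequality at the multiples of $1/n$, and monotonicity. For the second, $J$ is the norm of an average of independent centered elements $(\mathbf 1\{U\le u\}-u)/\bar u$ of $L^2[u_0,1-u_0]$. Each has norm at most $\sqrt{2/u_0}$, and $\EE J^2\lesssim(\log n)/n$. The inner product of such an element with a unit vector $f$ has variance at most $\EE(\int_U^{1/2}f(u)\,du/\bar u)^2\le4$, by Hardy's inequality. Bousquet's inequality gives $J\lesssim\EE J+\sqrt{\ell/n}+\ell/(n\sqrt{u_0})\lesssim\epsilon$, proving the claim.

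Let $\eta=\wh Z(j)-Z(j)$. We have $(\Phi^{-1})'(u)\lesssim1/\bar u$. If $\bar U\ge u_0$, then \eqref{eq:ecdf} gives $|\eta|\lesssim|A(U)-U|/\bar U\le\frac12$. The event $\bar U<u_0$ has probability $2u_0$. On it, $|\eta|$ is at most a constant plus the overshoot $|Z(j)|-\Phi^{-1}(1-u_0)$, whose conditional law is stochastically dominated by that of $|N|$. Therefore $\EE(e^{\eta^2/4}-1)\lesssim\epsilon^2$. This proves (b). Chernoff's inequality on the second half of the sample also gives
\begin{equation}\label{eq:emp}
\En\big(\wh Z(j)-Z(j)\big)^2\lesssim\epsilon^2\quad\text{for all }j.
\end{equation}

(c) Consider the class of all $F=\sum_jh(j)T_{\mu_j}(Z(j))$ with $h\in\mathcal U$ and $\mu_j\in\mathcal M$. By Lemma~\ref{lem:T}(a), $F$ is an $O(1)$-Lipschitz function of $W$. By Lemma~\ref{lem:add}, its conditional means given $Y$ are $O(1)$. Gaussian concentration shows that $F$ is $O(1)$-subgaussian. For $F,F'$ in the class, the variables $FF'$, $e^{\ii F}F'$ and $e^{\ii F}$ are thus $O(1)$-subexponential.

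A member of the class is specified by a support and at most $3s$ bounded parameters. A grid of mesh $n^{-3}$ has $(dn)^{O(s)}$ members, so Bernstein's inequality bounds $|\En-\EE|$ by $O(\tau)$ for all three variables, uniformly over the grid. With the required probability all sample values satisfy $|Z(j)|\lesssim\sqrt\ell$. Lemma~\ref{lem:T}(b) and $s\ell\le n$ then show that rounding to the grid costs $O(1/n)$.

By \eqref{eq:emp} and Lemma~\ref{lem:T}(a), $h^\top\wh W-F$ has empirical $L^2$ norm $\lesssim\|h\|_1\epsilon\le\tau$. By Lemma~\ref{lem:add}, $\|F-h^\top W\|_{L^2}\lesssim\zeta$, since every $T_\mu(N)$ is centered. Part (c) follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Calibration of strong features}

We use the curve selection lemma for globally subanalytic sets \cite{bm,vdd} in the following form. Suppose a bounded set $\mathcal E$ is defined by polynomial inequalities, Boolean operations and quantifiers from finitely many functions, each analytic near a compact box and restricted to that box. Then every point of the closure of $\mathcal E$ is the value at $t=0$ of a curve that is analytic near $0$ and lies in $\mathcal E$ for small $t>0$.

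\begin{lemma}\label{lem:norm}
Let $F(\omega,x)$ be real analytic near a product $\Omega\times B$ of compact boxes with nonempty interiors. For each $k$ there is a constant $K$ such that $\|F(\omega,\cdot)\|_{C^k(B)}\le K\|F(\omega,\cdot)\|_{C^0(B)}$ for all $\omega\in\Omega$.
\end{lemma}

\begin{proof}
Suppose not, and apply curve selection to the set of $(\omega,\eta)\in\Omega\times(0,1)$ with $\|F(\omega,\cdot)\|_{C^0}<\eta\|F(\omega,\cdot)\|_{C^k}$. We get an analytic curve $\omega_t$ along which the $C^0$ norm is negligible relative to the nonzero $C^k$ norm. But $F(\omega_t,\cdot)=t^j(F_j+O(t))$ in $C^k(B)$ for some $j$ and some $F_j\not\equiv0$. So both norms have order $t^j$, a contradiction.
\end{proof}

For $\theta\in\Theta$ define
\[
\varrho(\theta)=\frac{m'}{\sqrt{1-m'^2}}-r\,\frac{m}{\sqrt{1-m^2}} .
\]
This measures how much the second feature adds to what the first says about the label. The next theorem is the key estimate. It is linear both in the parameter error and in $\varrho$, and it holds against every competitor $\wt\theta$.

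\begin{theorem}\label{thm:pair}
For each $c>0$ there is a constant $K=K(c,\kappa)$ with the following property. If $\theta\in\Theta$ satisfies $|m|\ge c$ and $|\varrho(\theta)|\ge c|r|$, then for every $\wt\theta\in\Theta$,
\[
|\varrho(\theta)|\,\min_\pm\big\|(m,\gamma)\pm(\wt m,\wt\gamma)\big\|_1\le K\,\|C_\theta-C_{\wt\theta}\|_I .
\]
\end{theorem}

\begin{proof}
Notation introduced here is local to the proof, and tildes refer to $\wt\theta$. Negating $(m,m',\gamma)$ does not change the distribution, so assume $m\ge c$ and $\wt m\ge0$. Put $D=|m-\wt m|+|\gamma-\wt\gamma|$.

After an increasing affine change of each coordinate, the two components have weights $w$ and $1-w$, means $\pm(a,a')$, unit variances and correlation $r$. Here $a=m\sqrt{\gamma^2+4}/(2\sqrt{1-m^2})$, and $a'$ is defined likewise from $m'$. The map $(m,\gamma)\mapsto(a,w)$ is an analytic diffeomorphism. The density at $(x,x')$ is proportional to
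\[
\exp\Big(-\frac{x^2-2rxx'+x'^2}{2(1-r^2)}\Big)\cosh(px+qx'+h),\qquad p=\frac{a-ra'}{1-r^2},\quad q=\frac{a'-ra}{1-r^2},\quad h=\frac12\log\frac w{1-w},
\]
and $|q|\asymp|\varrho(\theta)|$. Let $Q$ and $P$ be the quantile functions of the first and second coordinates. The copula density $c_\theta$ satisfies
\begin{equation}\label{eq:score}
\partial_v\log c_\theta(u,v)=P'(v)\Big[\frac{r\,Q(u)}{1-r^2}+q\tanh\big(pQ(u)+qP(v)+h\big)\Big]+\text{a function of }v .
\end{equation}

\emph{Step 0: reduction to a curve.} Suppose the theorem fails. The function $C_\theta(u,v)$ is analytic near $\Theta\times I$. As in Lemma~\ref{lem:norm}, we obtain an analytic curve $(\theta_t,\wt\theta_t)$ satisfying our hypotheses, with $q_tD_t\ne0$ for $t>0$ and $\|C_{\theta_t}-C_{\wt\theta_t}\|_I=o(|q_t|D_t)$. By that lemma the same estimate holds in $C^3(I)$. The copula densities are bounded below on $I$, so it also holds for the difference of the functions \eqref{eq:score}.

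Fix $v\in[\frac14,\frac34]$ outside a finite set, depending only on $\theta_0$, that will be specified in Step 2. Dividing by $q_t$, we get
\begin{equation}\label{eq:curve}
f_t\circ Q_t-\wt f_t\circ\wt Q_t=o(D_t)\quad\text{uniformly on }[\tfrac14,\tfrac34],\text{ modulo constants},
\end{equation}
where
\[
f_t(x)=A_tx+B_t\tanh(p_tx+k_t),\qquad\wt f_t(x)=\wt A_tx+\wt B_t\tanh(\wt p_tx+\wt k_t).
\]
Dropping the subscript $t$, the coefficients are
\[
A=\frac{P'(v)\,r}{(1-r^2)q},\quad B=P'(v),\quad k=qP(v)+h,\qquad
\wt A=\frac{\wt P'(v)\,\wt r}{(1-\wt r^2)q},\quad\wt B=\frac{\wt P'(v)\,\wt q}{q},\quad\wt k=\wt q\wt P(v)+\wt h .
\]
From now on a parameter without a subscript denotes its value at $t=0$, and $f_t,\wt f_t$ are taken modulo constants.

Since $|r_t/q_t|$ is bounded, $f_t$ is analytic in $t$. We have $B>0$. If $A=0$, then $r=0$ and $p=a>0$. In particular $f_0$ is never constant.

The function $\wt f_t$ has a Laurent expansion in $t$ whose coefficients are polynomials in $x$ and $\tanh(\wt px+\wt k)$. By \eqref{eq:curve} there are no negative powers. If $\wt p=0$, all the coefficients are polynomials in $x$. If $\wt p\ne0$, then $1$, $x$ and $\tanh(\wt px+\wt k)$ are linearly independent, so $\wt A_t$ and $\wt B_t$ have finite limits.

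\medskip\emph{Step 1: the marginals agree at $t=0$.} Let $H=\wt Q_0\circ Q_0^{-1}$. By \eqref{eq:curve} and analytic continuation, $f_0=\wt f_0\circ H$ on $\RR$. Write $H(x)=x+\wt a-a+\eta(x)$. By definition,
\begin{equation}\label{eq:tails}
w\bar\Phi(x-a)+(1-w)\bar\Phi(x+a)=\wt w\,\bar\Phi(H(x)-\wt a)+(1-\wt w)\bar\Phi(H(x)+\wt a).
\end{equation}
If $\wt a=0$, the right side does not depend on $\wt w$, and in this step we then take $\wt w=1$. As $x\to\infty$, the second term on each side is exponentially smaller than the first. The Gaussian hazard rate is asymptotic to $x$, so
\begin{equation}\label{eq:eta1}
\eta(x)=\big(\log(\wt w/w)+o(1)\big)/x .
\end{equation}
If $\wt w=w$, then $\wt a>0$, and with $y=x-a$ equation \eqref{eq:tails} reads
\[
\bar\Phi(y)-\bar\Phi(y+\eta)=\tfrac{1-w}{w}\big[\bar\Phi(y+\eta+2\wt a)-\bar\Phi(y+2a)\big].
\]
Here $\eta=o(1/x)$, so the left side is asymptotic to $\eta\phi(y)$. Hence
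\begin{equation}\label{eq:eta2}
|\eta(x)|\ \text{ has exact order }\ e^{-2\min(a,\wt a)x}/x\qquad\text{if }\wt w=w\text{ and }\wt a\ne a .
\end{equation}

Suppose $A\ne0$. If $\wt f_0$ is a polynomial, its growth forces it to be affine. So in all cases $\wt f_0(x)=Ax+B'\tanh(\wt px+\wt k)$ for some $B'$, and the identity $f_0=\wt f_0\circ H$ gives
\[
(A+o(1))\,\eta(x)=\mathrm{const}+B\tanh(px+k)-B'\tanh\big(\wt p(x+\wt a-a)+\wt k\big).
\]
For large $x$ the right side is a convergent series of real exponentials. It is therefore either zero or asymptotic to a nonzero multiple of $e^{-\lambda x}$ for some $\lambda\ge0$. Neither allows the factor $1/x$ in \eqref{eq:eta1} or \eqref{eq:eta2}. Thus $(\wt a,\wt w)=(a,w)$.

Suppose $A=0$. Then $p=a$, and $\wt f_0$ is bounded and not constant. So $\wt p\ne0$ and $\wt A=0$, which gives $\wt r=0$ and $\wt p=\wt a>0$. Comparing limits at $\pm\infty$ yields $\tanh(ax+k)=\tanh(\wt aH(x)+\wt k)$. Thus $H$ is affine with slope $a/\wt a$, and \eqref{eq:eta1} again gives $(\wt a,\wt w)=(a,w)$.

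\medskip\emph{Step 2: they cannot differ to leading order.} We now know that $D_t\to0$ and $\wt f_0=f_0$. The vector $(\wt a_t-a_t,\wt w_t-w_t)/D_t$ has a nonzero limit $(\dot a,\dot w)$. Differentiating the quantile function gives $\wt Q_t-Q_t=D_t(\omega\circ Q_0+o(1))$, where
\[
\omega(x)=\dot a\tanh(ax+h)+\dot w\,\frac{\Phi(x+a)-\Phi(x-a)}{w\phi(x-a)+(1-w)\phi(x+a)} .
\]
The last fraction is positive and has exact order $1/|x|$ at $\pm\infty$. So $\omega$ is bounded and not constant. By \eqref{eq:curve},
\begin{equation}\label{eq:tangent}
f_0'\,\omega=\lim_{t\to0}\,(f_t-\wt f_t)/D_t\quad\text{modulo constants}.
\end{equation}
The limit is a multiple of a Taylor coefficient of $f_t-\wt f_t$ in $t$, so the identity extends from an interval to $\RR$. We show that it is impossible.

\emph{Case $p=0$.} Here $a=ra'$. So $r\ne0$, $|a'|>a$, $q=a'\ne0$ and $A\ne0$. The two copulas coincide at $t=0$. Exchange the coordinates in \eqref{eq:score}. The linear term is nonzero, so the argument for $A\ne0$ in Step 1 gives $|\wt a'|=|a'|>a=\wt a$. Hence $\wt q\ne0$ and $\wt B\ne0$. Since $\wt f_0=f_0$ is affine, $\wt p=0$. The right side of \eqref{eq:tangent} is then a polynomial, whereas the left side $A\omega$ is bounded and not constant.

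\emph{Case $p\ne0$.} Negating $(B_t,p_t,k_t)$ does not change $f_t$, and the same is true for $\wt f_t$. Since $\wt f_0=f_0$, we can therefore arrange that $p>0$ and $(\wt A,\wt B,\wt p,\wt k)=(A,B,p,k)$. The derivatives of $Ax+B\tanh(px+k)$ in its four parameters are linearly independent modulo constants. So the limit in \eqref{eq:tangent} lies in their span:
\[
\big(A+Bp\sech^2(px+k)\big)\omega(x)=d_0+d_1x+d_2\tanh(px+k)+(d_3+d_4x)\sech^2(px+k).
\]
Boundedness gives $d_1=0$. If $A=0$, the limits at $\pm\infty$ give $d_0=d_2=0$. Then $\omega$ is affine, which is impossible.

So $A\ne0$. The right side converges exponentially fast at $\pm\infty$, which forces $\dot w=0$. Rescale so that $\dot a=1$. The limits give $d_0=0$ and $d_2=A$. Multiplying by $\cosh(ax+h)\cosh^2(px+k)$, we obtain
\[
\tfrac A2\sinh\big((a-2p)x+h-2k\big)+\big(\tfrac A2+Bp\big)\sinh(ax+h)=(d_3+d_4x)\cosh(ax+h).
\]
The first term must vanish identically or be a combination of $e^{\pm ax}$. In the latter case $p=a$, and we compare the coefficients of $\sinh(ax+h)$. Hence either
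\[
a=2p\ \text{ and }\ h=2k,\qquad\text{or}\qquad p=a\ \text{ and }\ A\sinh^2(k-h)=Bp .
\]
If $q=0$, then $r=0$, $p=a$ and $k=h$, and both alternatives are false. If $q\ne0$, then $k$ is strictly monotone in $v$, while $a,h,p$ and $A/B$ do not depend on $v$. The alternatives then hold for only finitely many $v$, and these are the values excluded in Step 0.
\end{proof}

\begin{corollary}\label{cor:cal}
Let $C_2$ be large enough. For every $c_0>0$ there is a constant $K_0=K_0(c_0,\kappa)\ge1$ such that, on the event of Lemma~\ref{lem:event} and provided $K_0\tau\le c_0$,
\[
|\Delta(j)|\ge c_0\ \text{ and }\ \|T_{\wh\mu_j}-T_j\|\le K_0\tau\quad\text{for }j\in\mathcal H,\qquad\quad|\Delta(j)|\le3c_0\quad\text{for }j\notin\mathcal H .
\]
\end{corollary}

\begin{proof}
The grid point nearest to $(\Delta(j),\gamma)$ is admissible, so $|\wh m_j|\le|\Delta(j)|+1/n$. Thus $|\Delta(j)|\ge c_0$ on $\mathcal H$.

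Now take any $j$ with $|\Delta(j)|\ge c_0$. The value of $\varrho$ for the pair $(j,j')$ is $\varrho_{j'}=(\Delta(j')-\Sigma_{jj'}\Delta(j)/\Sigma_{jj})/\sqrt{\Sigma_{j'j'}}$. By \eqref{eq:schur},
\[
\sum_{j'\in S\setminus\{j\}}\beta(j')\sqrt{\Sigma_{j'j'}}\,\varrho_{j'}\ge\kappa^{-3},\qquad\text{so}\qquad\sum_{j'\in S\setminus\{j\}}\varrho_{j'}^2\gtrsim1 .
\]
On the other hand, $\sum_{j'\in S}(1/s+R_{jj'}^2)\lesssim1$. Some $j'\ne j$ therefore has $\varrho_{j'}^2\gtrsim1/s+R_{jj'}^2$. Theorem~\ref{thm:pair} applies to this pair. It shows that, up to sign, every admissible point is within $K(c_0,\kappa)\sqrt s\,\epsilon$ of $(\Delta(j),\gamma)$. With Lemma~\ref{lem:T}(b) this gives the bound on $T_{\wh\mu_j}$. It also gives $|\wh m_j|\ge|\Delta(j)|-c_0$, which is the last claim.
\end{proof}

\subsection{Misclustering rate and sample complexity}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
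Assume {\rm(A1)--(A4)}, let $1\le s_0\le s$, and put $\alpha=\|\Delta\|_{(s_0)}$. The constants of the method, and a constant $C$, can be chosen depending only on $\kappa$ so that the following holds. If
\begin{equation}\label{eq:n}
n\ge C\,\frac{s\log(dn/\delta)}{\gamma^2\alpha^4+\alpha^6},
\end{equation}
then with probability at least $1-\delta$, whatever the functions $f_1,\dots,f_d$,
\[
L(\wh\psi)\le C\,\frac{s\log(dn/\delta)}{n}\qquad\text{and}\qquad\min_\pm\|\wh b\pm b_*\|_2\le C_4\sqrt{\frac{s\log(dn/\delta)}{n}} .
\]
\end{theorem}

\begin{proof}
We choose small constants $\nu,c_1,\bar\lambda,c_0$, in that order, and then large constants $C_3,C_4,C$. Until the last part of the proof, implied constants do not depend on $c_1,\bar\lambda,c_0$ or $C_3$. Condition \eqref{eq:n} makes $\tau/\Lambda(\alpha)$, and hence $\tau$, as small as we wish. In particular Corollary~\ref{cor:cal} applies, and $\lambda_k\le\lambda_0=\bar\lambda$. We work on the event of Lemma~\ref{lem:event}.

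\medskip\emph{The population version of step 3a.} Let $g_b$ be defined like $\wh g_b$, with $\EE,W,M$ in place of $\En,\wh W,\wh M$. Gaussian integration by parts gives $\EE[e^{\ii\nu b^\top W}\xi]=\ii\nu\,\EE[e^{\ii\nu b^\top W}]\Sigma b$. Therefore
\begin{equation}\label{eq:stein}
g_b=e^{-\nu^2b^\top\Sigma b/2}\,\chi(\nu b^\top\Delta)\,\Delta,\qquad\chi(x)=\EE\big[(Y-\ii x)e^{\ii xY}\big]=-\frac{\gamma x^2}{2}+\ii\,\frac{(2-\gamma^2)x^3}{6}+O(x^4).
\end{equation}
Since $|\gamma|+|2-\gamma^2|\ge1$, we can fix $\nu\le1$ so small that $|\chi(\nu b^\top\Delta)|\asymp\Lambda(b^\top\Delta)$ for all unit vectors $b$. Thus every $g_b$ is an exact multiple of $\Delta$. The choice of $b$ affects only the size of the multiple.

At the start of round $k$, let $\Gamma_k=\max_{b\in\mathcal B}\Lambda(b^\top\Delta)\lesssim1$ and $\zeta_k=\max_j\|T_{\wh\mu_j}-T_j\|$. We prove by induction that
\begin{equation}\label{eq:ind}
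\zeta_k+\tau\le c_1\lambda_k\Gamma_k .
\end{equation}

\emph{The first round.} The net contains a vector $b$ with $b^\top\Delta\ge\alpha/2$, so $\Gamma_0\gtrsim\Lambda(\alpha)$. For $j\notin\mathcal H$ we start from the identity map, and $|\Delta(j)|\le\min(3c_0,\alpha)$. Lemma~\ref{lem:T}(c) and Corollary~\ref{cor:cal} give $\zeta_0\lesssim c_0\Lambda(\alpha)+K_0\tau$. So the bias of the normal scores is a small fraction of the signal, however weak the signal is. This proves \eqref{eq:ind} for $k=0$, when $c_0$ is small relative to $c_1\bar\lambda$ and $C$ is large.

\medskip\emph{One round.} Assume \eqref{eq:ind}. By Lemma~\ref{lem:event}(c), the real and imaginary parts of each $\wh g_b-g_b$ have norm $\|\cdot\|_{(s)}\lesssim c_1\lambda_k\Gamma_k$. By \eqref{eq:stein}, the selected vector has $\|\wh g\|_{(s)}\gtrsim\Gamma_k$. So $\wh g/\|\wh g\|_{(s)}$ is within $O(c_1\lambda_k)$ of $\pm\Delta/\|\Delta\|_{(s)}$ in this norm. Negating $(\Delta,Y,\gamma)$ changes neither $W$ nor any $T_j$, so we may take the sign to be positive.

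The vector $z_*=M^{-1}\Delta/\|\Delta\|_{(s)}$ is a positive multiple of $\beta$, with $\|z_*\|_2\asymp1$. By Lemma~\ref{lem:event}(c), it is feasible for \eqref{eq:prog} when $c_1$ is small. Write the solution as $z_*+h$. Minimality gives $\|h_{S^c}\|_1\le\|h_S\|_1$, and so $\|h\|_1\le2\sqrt s\|h\|_2$. Split the entries of $h$, in decreasing order of magnitude, into blocks of size $s$. The Euclidean norms of the blocks sum to at most $\|h\|_2+\|h\|_1/\sqrt s\le3\|h\|_2$. Applying Lemma~\ref{lem:event}(c) to pairs of blocks and using (A3), we get
\[
\big(\kappa^{-1}-O(c_1\lambda_k)\big)\|h\|_2^2\le h^\top\wh Mh\le3\|h\|_2\,\|\wh Mh\|_{(s)}\le6\lambda_k\|h\|_2 .
\]
Thus $\|h\|_2\lesssim\lambda_k$. Truncation to $s$ entries at most doubles the error, so
\begin{equation}\label{eq:b}
\|\wh b-b_*\|_2\lesssim\lambda_k .
\end{equation}

By \eqref{eq:b} and Lemma~\ref{lem:event}(c), the criterion in step 3c is $O(\lambda_k)$ at $(m_*,\gamma,\sigma_*^2)$. The fitted characteristic function and that of $b_*^\top W$ therefore differ by $O(\lambda_k)$ on $[-1,1]$. By Lemma~\ref{lem:norm}, so do their cumulants of orders two to four, which have the form
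\[
m^2+\sigma^2,\qquad k_3=\gamma m^3,\qquad k_4=(\gamma^2-2)m^4 .
\]
For $m>0$, the number $m^2$ is the unique zero of the increasing function $y\mapsto2y^2+k_4-k_3^2/y$ on $(0,\infty)$. Also $(k_3,k_4)=(0,0)$ only when $m=0$. So $(k_3,k_4)$ determines $(m,\gamma)$ when $m>0$, and the Jacobian of the map is $(2\gamma^2+8)m^6$. Since $m_*\asymp1$, compactness gives
\begin{equation}\label{eq:fit}
|\wh m-m_*|+|\wh\gamma-\gamma|+|\wh\sigma^2-\sigma_*^2|\lesssim\lambda_k .
\end{equation}

Since $Mb_*$ is parallel to $\Delta$, we have $\Delta=m_*Mb_*/(b_*^\top Mb_*)$. For small $\bar\lambda$, Lemma~\ref{lem:event}(c), \eqref{eq:b} and \eqref{eq:fit} yield $\|\wh\Delta-\Delta\|_{(s)}\lesssim\lambda_k$. For $j\notin\mathcal H$, clipping can only move $\wh\Delta(j)$ closer to $\Delta(j)$. Apply Lemma~\ref{lem:T}(b), changing first $\gamma$ and then $m$. After step 3d,
\begin{equation}\label{eq:weak}
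\|T_{\wh\mu_j}-T_j\|\lesssim|\Delta(j)|\,\lambda_k+c_0|\wh\Delta(j)-\Delta(j)|\lesssim c_0\lambda_k\qquad(j\notin\mathcal H).
\end{equation}
Hence $\zeta_{k+1}\lesssim c_0\lambda_k+K_0\tau$. By \eqref{eq:b}, $\wh b^\top\Delta\ge m_*/2$, so $\Gamma_{k+1}\gtrsim1$. Since $\lambda_{k+1}\ge\max(\lambda_k/2,C_3\tau)$, inequality \eqref{eq:ind} holds for $k+1$ when $c_0$ is small and $C_3$ is large.

\medskip\emph{Conclusion.} The constants $c_0$ and $C_3$ are now fixed in terms of $\kappa$. In the last round $\lambda_k=C_3\tau$, so \eqref{eq:b} is the claim about $\wh b$. By \eqref{eq:cut} and \eqref{eq:fit}, $|\wh t-t_*|\lesssim\tau$.

Let $\wh W$ be computed for a fresh observation from the final $\wh\mu_j$. Lemmas~\ref{lem:T}(a) and~\ref{lem:event}(b) give $\|\wh W(j)-W(j)\|_{L^2}\lesssim\epsilon+\|T_{\wh\mu_j}-T_j\|$. We have $|\mathcal H|\le\|\Delta\|_2^2/c_0^2\lesssim1$ and $\wh b\in\mathcal U$. By Corollary~\ref{cor:cal} and the first inequality in \eqref{eq:weak},
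\[
\sum_j|\wh b(j)|\,\|\wh W(j)-W(j)\|_{L^2}\lesssim\sqrt s\,\epsilon+|\mathcal H|\tau+\|\Delta\|_2\,\tau+\|\wh\Delta-\Delta\|_{(s)}\lesssim\tau .
\]
Proposition~\ref{prop:loss} now gives $L(\wh\psi)\lesssim\tau^2$.
\end{proof}

Since $\alpha\ge\sqrt{s_0/s}\,\|\Delta\|_{(s)}\gtrsim\sqrt{s_0/s}$, we obtain the following.

\begin{corollary}\label{cor:n}
Under {\rm(A1)--(A4)}, and for a constant $C$ depending only on $\kappa$, the conclusions of Theorem~\ref{thm:main} hold whenever
\[
n\ge C\log(dn/\delta)\,\min\Big(\frac{s^4}{s_0^3},\ \frac{s^3}{\gamma^2s_0^2}\Big).
\]
\end{corollary}

\paragraph{Remark:} With $s_0=1$ the method runs in polynomial time and needs order $\min(s^4,s^3/\gamma^2)\,\ell$ samples. With $s_0=s$ it needs order $s\ell$. If $\|\Delta\|_\infty\gtrsim1$, Theorem~\ref{thm:main} shows that order $s\ell$ samples suffice already with $s_0=1$. One strong feature thus removes the computational gap, even though its histogram is uninformative.

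\subsection{Recovery of relevant features}

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, suppose also that $\min_{j\in S}|\beta(j)|>2C_4\|\beta\|_2\sqrt{s\log(dn/\delta)/n}$. Then $\wh S=S$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
For every $j$, the numbers $|\wh b(j)|$ and $|b_*(j)|$ differ by at most $C_4\tau$. The second is zero off $S$ and exceeds $2C_4\tau$ on $S$.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

Parts (a) and (b) below concern untransformed data. They follow by standard arguments (compare \cite{asw13,chime} and \cite{dks,kwb}), and we include them to check that the Gaussian benchmarks apply inside our parameter class. In (b), $\mathcal L^{\le D}$ is the projection of the likelihood ratio onto polynomials of degree at most $D$, and its norm is taken under the null. Boundedness of this norm for polylogarithmic $D$ is the usual evidence that no polynomial-time test succeeds \cite{kwb}.

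\begin{proposition}\label{prop:lower}
Let $\kappa$ and $d$ exceed suitable absolute constants, and let $3\le s\le\sqrt d$.
\begin{itemize}
\item[\rm(a)] If $n\ge s\log d$, every method has $\EE L\gtrsim s\log d/n$ for some model satisfying {\rm(A1)--(A4)} with linear $f_j$.
\item[\rm(b)] For each $|\gamma|\le\kappa$ there is a prior on such models for which, against the null $N(0,I_d)$ and for $D\le s$,
\[
\log\|\mathcal L^{\le D}\|^2\lesssim n\big(\gamma^2(D/s)^3+(D/s)^4\big).
\]
\item[\rm(c)] For every $n$, every method has $\EE\Upsilon\ge\frac12-\frac1{2\sqrt d}$ for some model satisfying {\rm(A1)--(A3)} whose Bayes error is $\Phi(-1)$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Take balanced mixtures of $N(\pm\mu,I_d)$ with $\mu=(1,1,\eta v)$ and $\eta^2=c\log d/n$. Here $v$ ranges over a Varshamov--Gilbert family of binary vectors with $s-2$ ones, with pairwise Hamming distances $\gtrsim s$ and log-cardinality $\gtrsim s\log d$. After standardization these models satisfy (A1)--(A4). The Kullback--Leibler divergences between the laws of the samples are at most $n\eta^2s$.

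On the wedge where the Bayes rules for $\mu$ and $\pm\mu'$ disagree, any rule differs from one of them. Integrating $\min(|\mu^\top x|,|\mu'^\top x|)$ over this wedge against the standard Gaussian gives $L_\mu(\psi)+L_{\mu'}(\psi)\gtrsim\|\mu-\mu'\|_2^2\gtrsim\eta^2s$. For small $c$, Fano's inequality completes the proof.

(b) Let $v$ be uniform among vectors with $s$ nonzero entries, each $\pm s^{-1/2}$. Take $X=W$, $\Delta=v/2$ and $\Sigma=I_d-\Delta\Delta^\top$. The likelihood ratio of one observation is $1+\sum_{k\ge3}a_kh_k(v^\top x)$, with $a_k=2^{-k}\EE h_k(Y)$. Hence $\|\mathcal L^{\le D}\|^2=\EE P^{\le D}(v^\top v')$, where $v'$ is an independent copy of $v$ and $P^{\le D}$ is the degree-$D$ truncation of $P(x)=(1+\sum_{k\ge3}a_k^2x^k)^n$.

Since $s^2\le d$, the overlap of the two supports has all factorial moments at most one, so its $j$th moment is at most $j^j$. Thus $\EE|v^\top v'|^j\le(D/s)^j$ for $j\le D$, and $\|\mathcal L^{\le D}\|^2\le P(D/s)$. Finally $a_3^2\le\gamma^2$ and $\sum_ka_k^2\lesssim1$.

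(c) For each $j$, take the balanced mixture of $N(\pm e_j,I_d)$ and make all its marginals uniform. The data are uniform on $[0,1]^d$ for every $j$. The regression functions $\EE_j[Y\mid X]$ are centered and depend on different coordinates. They are therefore orthogonal, and each has norm at most one. So any $\pm1$-valued rule has $\sum_j(\EE_j[\psi Y])^2\le1$. Since $\Upsilon_j(\psi)=(1-|\EE_j[\psi Y]|)/2$, averaging over $j$ proves the claim.
\end{proof}

\section{Discussion and Open Questions}\label{sec:disc}

For two clusters with a common covariance, the marginal distributions can be discarded. When $n$ is at most polynomial in $d$ and $s\le\sqrt d$, ranks give the Gaussian minimax rate up to a constant. They also give the polynomial-time sample size predicted for Gaussian data, up to logarithms. The evidence for the latter is a low-degree bound for the testing problem, not an unconditional lower bound for clustering.

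The result has limits. The signal-to-noise ratio is held between constants, and the method takes $s$ and $\kappa$ as input. The constant in Theorem~\ref{thm:pair} comes from curve selection and is not explicit, so neither are the tuning constants. An effective version would be needed in practice. Ties, as in count data, are not covered.

Two further questions seem the most interesting. The first is the minimax rate when (A4) nearly fails but the dominant feature is correlated with others. Theorem~\ref{thm:pair} gives nothing when $\varrho=0$, and we expect a slower rate there. The second is whether the sharp Gaussian rates persist with more clusters or with unequal covariances. With more clusters, pairs of features will not suffice for calibration, because informative features can be pairwise independent.

\end{document}
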